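# Depth-Width Tradeoffs for In-Context Learning of Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can learn linear models from their context, and the standard constructions do so by spending layers on the steps of an optimization method. We ask how much width is needed to make this depth unnecessary, given $n$ examples in dimension $d$. Assuming the one vs. two cycles conjecture, we determine the exponent of the threshold for softmax transformers with arbitrary MLPs. To predict with a halfspace that fits the context, as the hard-margin SVM does, width $O(nd)$ allows a single layer, while width $(nd)^{1-\epsilon}$ forces depth $\Omega(\log d)$, even at margin $1/d$. If the model only has to beat the trivial predictor, the threshold is $d^2$: width $d^{2-\epsilon}$ forces depth $\Omega(\log\log d)$ at every polynomial context length. This holds for linear regression and halfspaces under ill-conditioned Gaussian designs, and for parities under the uniform distribution. The proofs fold a large pointer-chasing instance into a small data matrix.

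## 1 Introduction

Transformers can learn from examples placed in their prompt. Linear models are the standard testbed for this ability (Garg et al., 2022). The standard explanation is that the forward pass runs an optimization method, using a few layers for each step (Akyürek et al., 2023; von Oswald et al., 2023; Bai et al., 2023). Such constructions need width only linear in the dimension $d$, but their depth grows as the data become harder to fit.

It is not clear that this depth is needed. Yehudai et al. (2025) showed that several graph problems are solved at constant depth once the width is linear in the number of nodes. Their tokens are the rows of an adjacency matrix, just as the tokens of an in-context learner are the rows of a data matrix. Gatmiry et al. (2024) asked for depth lower bounds for in-context regression, and proved one for linear or ReLU attention of width $d+1$ without MLPs. This leaves open what softmax attention, MLPs and extra width can do:

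> *How wide must a bounded-depth transformer be in order to learn a linear model in context?*

We study this question in the model of Sanford et al. (2024a) and Yehudai et al. (2025), where an MLP may compute any function of a single token. Lower bounds for unmasked attention in this model typically rest on the one vs. two cycles conjecture. The direct use of the conjecture says nothing about our question. A linear system in $d$ unknowns encodes a cycle on $d$ vertices, so it rules out only widths too small to hold one example.

Yehudai et al. pass this barrier for Eulerian cycle verification, by *folding* a cycle with about $d^2$ vertices onto $d$ tokens. Their input lists which edge follows which, so the folded cycle can still be traced. Labeled examples carry no such list. We give two folds in which linear inequalities, or linear equations, do the tracing. Table 1 shows the resulting hierarchy.

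| Task | Width for one layer | Hard regime | Depth needed there |
|---|---|---|---|
| Predict with a consistent halfspace, margin $1/d$ | $O(nd)$ | $mp\le (nd)^{1-\epsilon}$ | $\Omega(\log d)$ |
| Gaussian linear regression, condition number $d^{\log d}$ | $O(d^2)$ | $mp\le d^{2-\epsilon}$ | $\Omega(\log\log d)$ |
| Halfspaces, same designs | $O(d^2\log d)$ | $mp\le d^{2-\epsilon}$ | $\Omega(\log\log d)$ |
| Uniformly random parities | $O(d^2)$ | $mp\le d^{2-\epsilon}$ | $\Omega(\log\log d)$ |

*Table 1: The width hierarchy. Here $m$ is the width and $p$ the bit-precision, which is polylogarithmic in the upper bounds. All lower bounds assume Conjecture 3.1.*

Section 4 treats the first row. Section 5 treats the other three, where the learner may use any hypothesis and needs only a constant advantage over guessing.

## 2 Related Works

**In-context learning.** Akyürek et al. (2023) implement a gradient step with width $O(d)$ and a rank-one least-squares update with width $O(d^2)$. Fu et al. (2024) and Giannou et al. (2024) implement Newton's method. For regression with condition number $\kappa$ and constant accuracy, this uses $O(\log\kappa)$ layers, and Gatmiry et al. (2024) prove a matching bound in their attention-only model. Bai et al. (2023) and Zhang and Cao (2026) give iterative constructions for classification. Bhattamishra et al. (2024) find that trained transformers stay at chance level on parities.

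**Lower bounds for transformers.** Simulation by threshold circuits (Merrill and Sabharwal, 2023) requires small, shallow MLPs and does not distinguish between polynomial widths. Sanford et al. (2024a,b) allow arbitrary MLPs and obtain conditional bounds at widths sublinear in the number of tokens. Chen, Peng and Wu (2024) prove an unconditional bound for $L$-layer causal transformers on a composition task, at widths up to $n^{2^{-4L}}$. The closest result to ours is Theorem 5.1 of Yehudai et al. (2025), described above.

**Learning with limited memory.** Quadratic memory bounds are known for streaming learners of parities (Raz, 2016), linear separators (Dagan et al., 2019) and linear regression (Dagan et al., 2019; Sharan et al., 2019). They do not apply to attention, which keeps the whole context and lets every token revisit it.

**Sources of our tools.** Our first fold uses Bloom filters (Bloom, 1970). Encoding computation in linear programs goes back to Dobkin et al. (1979), and related hard instances appear in streaming and oracle lower bounds (Assadi et al., 2019; Kornowski and Shamir, 2025). Our second fold combines the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978) with register programs (Ben-Or and Cleve, 1992; Cook and Mertz, 2024). Chen et al. (2021) nest Ruzsa–Szemerédi graphs to a similar depth to prove streaming lower bounds for reachability. Turning a learner into a distinguisher is standard (e.g., Vadhan, 2017).

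## 3 Problem setting and notations

Logarithms are base 2, and $d$ is sufficiently large. The context length $n$ and the number of heads are at most $d^{O(1)}$. Hidden constants may depend on these exponents and on fixed parameters $\epsilon,\eta\in(0,1)$.

### 3.1 Transformers

A *$p$-bit number* is a multiple of $2^{-p/2}$ of magnitude at most $2^{p/2}$, where $p$ is even. We write $\operatorname{rd}$ for rounding to the nearest such number.

The input has $n+1$ tokens: the rounded examples $(x_i,y_i)$, followed by the rounded query $x_{n+1}$. An arbitrary position-dependent map embeds each token as a vector $X_i$ of $m>d$ such numbers. A head with real matrices $W_Q,W_K,W_V$ computes

$$
s_{ij}=\operatorname{rd}\langle W_QX_i,W_KX_j\rangle,\qquad 
a_{ij}=\operatorname{rd}\big(e^{s_{ij}-\max_{j'}s_{ij'}}\big),\qquad 
Z_i=\operatorname{rd}\frac{\sum_j a_{ij}\operatorname{rd}(W_VX_j)}{\sum_j a_{ij}}.
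$$

The indices $j,j'$ range over all tokens, or over those up to $i$ for a causal model. Our theorems hold in both cases. A layer adds the outputs of its heads to $X_i$. It then applies an arbitrary position-dependent function, the MLP, which returns a new vector of $m$ $p$-bit numbers. After $L\ge1$ layers, the first coordinate of the last token is the prediction $\hat y$.

### 3.2 Learning tasks

**Implied labels.** Here $x_i\in\{-d,\dots,d\}^d$ and $y_i=\pm1$. A vector $w$ is *consistent* if $y_i\langle w,x_i\rangle>0$ for all $i\le n$. The context has *margin* $\gamma$ if some consistent $w$ satisfies $y_i\langle w,x_i\rangle\ge\gamma\|w\|\|x_i\|$ for all $i\le n$. A label $y$ is *implied* if $y\langle w,x_{n+1}\rangle>0$ for every consistent $w$. The task is to output the implied label whenever there is one.

In the remaining tasks, all $n+1$ examples are i.i.d. given the target $w$.

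**Regression and halfspaces.** Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ and $w$ are unknown, $I/\kappa\preceq\Sigma\preceq I$, and $w^\top\Sigma w=1$. In regression, $y=\langle w,x\rangle$. A model has *advantage* $\eta$ if $\mathbb E(\hat y-y_{n+1})^2\le1-\eta$ for all such $\Sigma,w$. Predicting zero has risk 1. For halfspaces, $y=\operatorname{sign}\langle w,x\rangle$, and advantage $\eta$ means accuracy at least $1/2+\eta$ for all such $\Sigma,w$.

**Parities.** Here $w$ and $x$ are uniform in $\mathbb F_2^d$, and $y=\langle w,x\rangle \bmod 2$. Advantage $\eta$ means accuracy at least $1/2+\eta$, averaged over $w$.

### 3.3 The one vs. two cycles conjecture

A massively parallel computation (MPC) protocol proceeds in rounds. In each round, every machine applies an arbitrary function to its memory, and then sends and receives messages of total size at most its memory.

**Conjecture 3.1** (see Ghaffari et al., 2019; Sanford et al., 2024b, Conjecture 13). *Fix $\delta\in(0,1)$ and $C>0$. An MPC protocol with $N^C$ machines of memory $N^\delta$ needs $\Omega(\log N)$ rounds to decide whether an edge list describes one cycle of length $N$ or two cycles of length $N/2$.*

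We use the conjecture through the **$(N,T)$-chasing** problem. Its input consists of tables $f_1,\dots,f_{T-1}:[N]\to[N]$ and $f_T:[N]\to\{0,1\}$. With $z_0=1$ and $z_t=f_t(z_{t-1})$, its answer is $z_T$. Under the conjecture, this problem needs depth $\Omega(\log T)$ when each unit of computation sees only $N^\delta$ bits (Lemma A.2).

## 4 The width needed to fit the context

The implied label task is a minimal requirement for learners that fit a halfspace. The hard-margin SVM solves it, as does the perceptron run to convergence. So does any $w$ with average logistic loss below $(\ln 2)/n$, and any posterior vote over consistent halfspaces. A lower bound for this task therefore applies to transformers that reproduce any of these predictions.

**Theorem 4.1.** *Let $d\le n\le d^{O(1)}$.*

1. *One layer with $m=O(nd)$ and $p=O(\log d)$ solves the implied label task.*
2. *Under Conjecture 3.1, a transformer with $mp\le(nd)^{1-\epsilon}$ that solves the task on all contexts of margin $1/d$ has depth $L=\Omega(\log d)$.*

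Thus bounded depth requires a token that can hold nearly the entire training set. No width polynomial in $d$ works for all polynomial context lengths. Least squares behaves differently. It depends only on $\sum_i x_ix_i^\top$ and $\sum_i y_ix_i$, which one layer of width $O(d^2)$ computes.

The proof is in Appendix B. The idea is to encode each pointer $z_t$ in the weights $w$ by several hash values. One example is a Bloom filter for a block of nearly $d$ pointers. It says that if the current pointer lies in this block, then a given hash of the next pointer takes a given value. In this way $n$ examples store tables with nearly $nd$ entries.

The difficulty is to keep the margin large. The usual linear encoding of a conjunction, $c\ge a+b-1$, can double the error at each step, which makes the margin exponentially small in $T$. Our inequalities average over the hash values instead. Errors then only add up, so $T$ can be polynomial in $d$.

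## 5 The width needed to generalize

A learner that only has to generalize may discard most of its context, and need not use a linear hypothesis. The threshold then drops to $d^2$, and no further. The proofs for this section are in Appendix C.

### 5.1 Nearly quadratic width is necessary and sufficient for regression and halfspaces

**Theorem 5.1.** *Let $\kappa\ge d^2$ and $n\le d^{O(1)}$.*

1. *If $n\ge d\log d$, then one layer with $p=O(\log(\kappa d))$ achieves error $o(1)$. Its width is $O(d^2)$ for regression and $O(d^2\log d)$ for halfspaces.*
2. *Under Conjecture 3.1, a transformer with $mp\le d^{2-\epsilon}$ and constant advantage on either task has depth*
$$L=\Omega\big(\log\min\{\log_d\kappa,\ \log d\}\big).$$

In particular, the depth is unbounded whenever $\kappa=d^{\omega(1)}$, and it is $\Omega(\log\log d)$ for $\kappa=d^{\log d}$. The obstacle is not a lack of precision, since the lower bound allows $p$ to be polynomial in $d$.

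The Bloom filters of Section 4 need inequalities to discard false positives, so a different fold is required. We build a directed acyclic graph on $d$ vertices in which the number of paths between two fixed vertices is the answer to a chasing instance with $N=d^{2-\epsilon}$.

A vertex can name only about half the bits of a pointer, so the pointer is never stored. It is represented by subgraphs that shift a register by one of its coordinates. A table lookup uses $2^{O(\sqrt{\log d})}$ copies of these subgraphs, which leaves room for $T=\Theta(\sqrt{\log d})$ steps. From the graph we sample examples whose label is linear in $x$ if the path exists, and nearly independent of $x$ otherwise.

### 5.2 Parities under the uniform distribution

Over $\mathbb F_2$ there is no condition number, and the same fold gives hardness for a single natural distribution.

**Theorem 5.2.** *Let $2d\le n\le d^{O(1)}$. One layer with $m=O(d^2)$ and $p=O(\log d)$ learns parities with error at most $2^{-d}$. Under Conjecture 3.1, constant advantage with $mp\le d^{2-\epsilon}$ requires depth $L=\Omega(\log\log d)$.*

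**Remark 5.3.** Removing the conjecture would be a breakthrough in circuit complexity (compare Roughgarden et al., 2018). Suppose that linear systems over $\mathbb F_2$ could be solved by polynomial-size formulas. After balancing, these formulas split into $O(1)$ levels of gates with $d$ inputs each. Given a long enough polynomial context, an unmasked transformer of width $O(d)$ could assign a token to each gate and fetch its inputs with $d$ heads. So an unconditional Theorem 5.2 would give a superpolynomial formula lower bound for a problem in $\mathsf P$.

## 6 Discussion and Future Work

Under the one vs. two cycles conjecture, we located the width at which depth stops being necessary for four in-context learning tasks. It is about $nd$ for fitting a halfspace, and about $d^2$ for generalizing.

The width exponents are tight, but we do not show that the depth bounds are. In particular, we do not know whether $\log\log d$ can be replaced by $\log d$ in Section 5. Theorem 5.1 also gives only a constant when $\kappa$ is a fixed polynomial in $d$, and that case remains open. Finally, our results concern expressivity, and the upper bounds use the freedom to choose arbitrary MLPs.

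## A Common tools

An **$s$-circuit** is a Boolean circuit with $d^{O(1)}$ gates, each computing an arbitrary function of at most $s$ bits. In the lower bounds we may assume $L\le\log d$.

**Lemma A.1.** *Fix $\alpha>0$.*

1. *If $s\ge d^\alpha(b+\log d)$, the sum or maximum of $d^{O(1)}$ numbers of $O(b)$ bits has an $s$-circuit of depth $O(1)$.*
2. *If $s\ge d^\alpha mp$, an $L$-layer transformer is computed from its rounded inputs by an $s$-circuit of depth $O(L)$.*
3. *Let $s\ge d^\alpha$. Suppose a random $s$-circuit of depth $D$ accepts each yes-input with probability at least $a+c$ and each no-input with probability at most $a$, for a constant $c>0$. Then some fixed $s$-circuit of depth $D+O(1)$ is correct on all these inputs.*

*Proof.* (1) Partial results have $O(b+\log d)$ bits. Use a tree of arity $\Omega(d^\alpha)$.

(2) Each embedding, score and rounded value vector depends on $O(mp)$ bits, so each of its bits is one gate. By (1), the maxima and the sums over tokens and heads take depth $O(1)$. Each exponential, product and quotient depends on $O(p+\log d)$ bits. Each MLP reads $O(m(p+\log d))\le s$ bits.

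(3) Let $\ell=d^{O(1)}$ be the input length. Draw $O(\ell/c^2)$ independent circuits and compare the fraction that accept with $a+c/2$. By Hoeffding's inequality, each input is misclassified with probability below $2^{-\ell}$. So some draw is correct on all inputs. ∎

**Lemma A.2.** *Assume Conjecture 3.1 and fix $\delta\in(0,1)$. Let $N=d^{\Theta(1)}$ be a multiple of 4, and let $6\le T\le N$. Every $N^\delta$-circuit for $(N,T)$-chasing has depth $D=\Omega(\log T)$.*

*Proof.* Take a one vs. two cycles instance with $N/2$ vertices, and number its $N$ oriented edges. Let $\pi$ map the oriented edge $(u,v)$ to the oriented edge $(v,u')$ with $u'\ne u$. The table of $\pi$ is computed in depth $O(1)$, since $\pi(z)=\sum_{z'}z'\,\mathbf 1[z'\text{ follows }z]$. The graph has two cycles if and only if $\pi^{N/4}(1)=1$.

Write $N/4$ in base $b=\lfloor T/2\rfloor-1\ge2$. Starting from the identity table $\rho$, process the digits from the most significant. For a digit $j$, replace $\rho$ by $\rho^b\pi^j$. After $O(\log N/\log T)$ phases, $\rho=\pi^{N/4}$.

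Each bit of each new table entry is a chasing instance. It uses one constant table to set the start, at most $2b-1$ copies of $\rho$ or $\pi$, identity tables as padding, and one table to extract the bit. So a phase has depth $D$, and the whole circuit has depth $O(D\log N/\log T)$.

Assign one machine to each gate, and deliver each bit to the gates that read it through a tree of relay machines of arity $N^\delta$. This takes $O(1)$ rounds per level, polynomially many machines, and memory $N^{\delta'}$ for any fixed $\delta'\in(\delta,1)$. The conjecture gives $D=\Omega(\log T)$. ∎

**Lemma A.3.** *Let $1\le n'\le n$ and $p\ge C\log(nd)$ for a large constant $C$. One layer of width $O(n'd)$ can compute any $p$-bit function of the rounded query and the first $n'$ rounded examples.*

*Proof.* Give each of these $n'+1$ tokens its own block of $O(d)$ coordinates. The token writes each of its numbers there as $O(1)$ integer digits of at most $p/4$ bits. All other coordinates and tokens are zero. Take $W_Q=W_K=0$ and $W_V=(n+1)I$. No overflow occurs, and the head's output at the last token is exactly the concatenation of the blocks. The residual connection only doubles the query's block. The MLP then applies the function. ∎

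## B Proofs from Section 4

**Lemma B.1.** *Let $d\le n\le d^{O(1)}$, $N\le(nd)^{1-\epsilon}$ and $T=\lfloor d^{\epsilon/5}\rfloor$. There is a random $d$-circuit of depth $O(1)$ that maps an $(N,T)$-chasing instance to $n$ labeled examples and a query in $\{-d,\dots,d\}^d$. For each instance, with probability at least $9/10$, the context has margin $1/d$ and the label $2z_T-1$ is implied.*

*Proof.* Set

$$
\theta=\frac1{4(T+1)},\qquad R=\Big\lceil\frac{24\ln(10n)}{\theta}\Big\rceil,\qquad Q=\Big\lfloor\frac d{4(T+1)R}\Big\rfloor,\qquad b=\Big\lfloor\frac{\theta Q}8\Big\rfloor .
$$

Since $T\le d^{1/5}$ and $R=O(T\log d)$, we have $Q\ge4/\theta^2$ and $b=\Theta(d/(T^2R))$.

We use a basis vector $e_0$, and basis vectors $e_{t,r,j}$ for $0\le t\le T$, $r\in[R]$ and $j\in[Q]$. There are at most $1+d/4$ of them.

**Hashes and blocks.** For $t<T$, draw independent uniformly random functions $h_{t,r}:[N]\to[Q]$. For $t=T$, set $h_{T,r}(z)=z+1$ on $\{0,1\}$. For a set $B$ of pointers define

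$$
\phi_t(B)=\frac1R\sum_{r\in[R]}\ \sum_{j\in h_{t,r}(B)}e_{t,r,j},
$$

and write $\phi_t(z)$ for $\phi_t(\{z\})$.

Fix $t\in[T]$ and $r\in[R]$, and let $g(z)=h_{t,r}(f_t(z))$. Sort $[N]$ by the pair $(g(z),z)$, and let $\operatorname{pos}(z)$ be the position of $z$. Assign $z$ to the slot $\lceil\operatorname{pos}(z)/b\rceil+g(z)$. Both summands are nondecreasing in the sorted order, so both are constant within a slot. Hence each nonempty slot is a *block* of at most $b$ pointers sharing one value of $g$. There are at most $N/b+Q$ slots.

**The examples.** All labels are $+1$. The examples are:

- (a) $e_0$ and every $e_{t,r,j}$;
- (b) $\phi_0(z_0)-(1-\theta)e_0$;
- (c) $e_{t,r,j}-\phi_{t-1}(B)+\theta e_0$, for each block $B$ of each pair $(t,r)$, where $j$ is the block's value of $g$;
- (d) $\frac54e_0-\phi_T(0)-\phi_T(1)$.

The query is $\phi_T(1)-\phi_T(0)$. Reserving one position for each slot, we use at most

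$$
3+\frac d4+TR\Big(\frac Nb+Q\Big)\le 3+\frac d2+O\Big(\frac{NT^5\log^2n}d\Big)=3+\frac d2+o(n)\le n
$$

positions. Fill the empty slots and the remaining positions with $e_0$. Multiplying all vectors by $4(T+1)R$ makes their entries integers of magnitude at most $d$. This changes neither margins nor implied labels, so we analyze the unscaled vectors.

Once the hashes are fixed, $g(z)$ depends on one table entry and $\operatorname{pos}(z)$ is a sum of $N$ comparisons. Each coordinate of an example is then determined by $O(1)$ disjunctions over $z$. By Lemma A.1(1), the depth is $O(1)$.

**The label is implied.** Let $w$ be consistent, and put $w_0=\langle w,e_0\rangle$ and $\sigma_t=\langle w,\phi_t(z_t)\rangle$. By (a), all coordinates in use are positive. By (b), $\sigma_0>(1-\theta)w_0$.

For each $(t,r)$, the pointer $z_{t-1}$ lies in a block $B$ with value $j=h_{t,r}(z_t)$. Positivity gives $\langle w,\phi_{t-1}(B)\rangle\ge\sigma_{t-1}$. So (c) yields

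$$
\langle w,e_{t,r,h_{t,r}(z_t)}\rangle>\sigma_{t-1}-\theta w_0 .
$$

Averaging over $r$ gives $\sigma_t>\sigma_{t-1}-\theta w_0$, and hence $\sigma_T>\frac34w_0$. By (d), $\langle w,\phi_T(1-z_T)\rangle<\frac12w_0$. Thus $w$ gives the query the sign $2z_T-1$.

**The margin is large.** Consider a block $B$ of $(t,r)$ that does not contain $z_{t-1}$. The block depends only on $f_t$ and $h_{t,r}$. Conditioned on $h_{t,r}$, the $R$ events

$$h_{t-1,r'}(z_{t-1})\in h_{t-1,r'}(B),\qquad r'\in[R],$$

are independent, each with probability at most $b/Q\le\theta/8$. By the Chernoff bound, more than $\theta R/4$ of them occur with probability at most $e^{-\theta R/24}\le1/(10n)$. With probability at least $9/10$, this happens for no such block. Assume so, and let

$$
w^*=e_0+\sum_{t,r}e_{t,r,h_{t,r}(z_t)}+\frac1Q\sum_{t,r,j}e_{t,r,j}.
$$

The last sum contributes at most $b/Q\le\theta/8$ to $\langle w^*,\phi_{t-1}(B)\rangle$. There are two cases for an example of type (c):

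- If $z_{t-1}\notin B$, then $\langle w^*,\phi_{t-1}(B)\rangle\le3\theta/8$.
- If $z_{t-1}\in B$, then $\langle w^*,\phi_{t-1}(B)\rangle\le1+\theta/8$ and $\langle w^*,e_{t,r,j}\rangle\ge1$.

In both cases, the example has inner product at least $\theta/2$ with $w^*$. The same holds for (b) and (d), whose inner products are $\theta+1/Q$ and $1/4-2/Q$.

Examples of these three types have squared norm at most $4+b/R\le Q$, and $\theta/2\ge Q^{-1/2}$. So they satisfy $\langle w^*,x\rangle\ge\|x\|/Q$, as do those of type (a). Finally, $\|w^*\|^2\le1+2(T+1)R\le(T+1)^2R^2$. The margin is therefore at least $1/(Q(T+1)R)\ge1/d$. ∎

**Proof of Theorem 4.1.** Part 1 is Lemma A.3 with $n'=n$.

For part 2, let $N$ be the largest multiple of 4 below $(nd)^{1-\epsilon/3}$, and let $s=(nd)^{1-2\epsilon/3}$. Then $s\ge d^{\epsilon/3}mp\ge d$, and $s\le N^\delta$ for a constant $\delta<1$. Apply Lemma B.1 with $\epsilon/3$ in place of $\epsilon$, so that $T=\lfloor d^{\epsilon/15}\rfloor$, and run the transformer on its output.

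By Lemma A.1(2), this is a random $s$-circuit of depth $O(L)$. It solves each chasing instance with probability at least $9/10$. Lemma A.1(3) makes it deterministic, and Lemma A.2 gives $L=\Omega(\log T)=\Omega(\log d)$. ∎

## C Proofs from Section 5

### C.1 One table lookup

Let $k$ be large, let $q$ be a prime with $2^k<q<2^{k+1}$, and let $h=\lfloor q/k\rfloor$. Define

$$
H=\{0,\dots,h-1\}^k\subseteq\mathbb F_q^k,\qquad \mathcal Z=\mathbb F_q^k\times H,\qquad \Lambda=\mathbb F_q^{k+1}.
$$

Pointers will lie in $\mathcal Z$, and matrices will be indexed by the much smaller set $\Lambda$. We identify a partial map on $\Lambda$ with the 0/1 matrix whose entry $(u,v)$ is 1 when $u\mapsto v$. Matrix arithmetic is over the integers, and products apply their factors from left to right. Let $S(v)$ be the shift $u\mapsto u+v$.

A *formula* is a tree of matrix sums and products with 0/1 matrices at its leaves. It is *simple* if every subformula, and every product of consecutive factors of a product gate, evaluates to a 0/1 matrix.

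**Lemma C.1.** *Let $\varphi:\mathcal Z\to\mathbb F_q$ and $j\in[k+1]$. There is a formula with three levels of gates and at most $2^{5k}$ leaves, with the following properties.*

- *Each leaf is either independent of $z$, or is $S(\pm z^{(i)}e_{j'})$ for some coordinate $z^{(i)}$ of $z$ and some $j'\in[k+1]$.*
- *For every $z\in\mathcal Z$, the formula is simple and evaluates to $S(\varphi(z)e_j)$.*

*Proof.* We treat $j=k+1$. The other cases follow by placing a swap of coordinates $j$ and $k+1$ at both ends of the top product.

Write $z=(a,b)$, and write elements of $\Lambda$ as $(\beta,c)\in\mathbb F_q^k\times\mathbb F_q$. Each of the shifts $S(\pm a,0)$ and $S(\pm b,0)$ is a product of $k$ allowed leaves. For each $a$, let $g(a,\cdot)$ be the polynomial on $\mathbb F_q^k$ of degree below $h$ in each variable that agrees with $\varphi(a,\cdot)$ on $H$. Its total degree is at most $k(h-1)\le q-2$.

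**Step 1: a coloring.** View $\beta\in\mathbb F_q^k$ as a vector in $\{0,\dots,q-1\}^k$. Color it by the set $\{i:\beta_i<q/2\}$ together with the integer $\sum_i\beta_i^2$. There are at most $2^kkq^2$ color classes.

Suppose $\beta,\beta',\beta''$ have the same color and $\beta+\beta'=2\beta''$ in $\mathbb F_q^k$. Each coordinate of $\beta+\beta'-2\beta''$ has magnitude below $q$, so the equation holds over the integers. The three vectors have equal Euclidean norm, so $\beta=\beta'=\beta''$.

**Step 2: reading $a$.** For each color class $C$, define three matrices that do not depend on $z$:

- $P_C$ maps $(\beta,c)\mapsto(\beta,c)$ for $\beta\in C$, and is undefined elsewhere.
- $P'_C$ maps $(2\beta,c)\mapsto(\beta,c)$ for $\beta\in C$, and is undefined elsewhere.
- $W_C$ has a 1 in entry $((u,c),(v,c'))$ exactly when $v-u\in C$ and $c'=c-g(2u-v,\,v-u)$.

Let

$$
U=\sum_C P_C\,S(a,0)\,W_C\,S(-a,0)\,P'_C .
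$$

We claim that $U$ is the permutation $(\beta,c)\mapsto(\beta,\,c-g(a,\beta))$. Starting from $(\beta,c)$, only the class $C$ containing $\beta$ contributes. The first component moves to $u=\beta+a$, then to $v=u+\beta'$ for any $\beta'\in C$, and then to $\beta+\beta'$. It survives $P'_C$ only if $\beta+\beta'=2\beta''$ with $\beta''\in C$. By Step 1, exactly one choice survives, namely $\beta'=\beta$. For this choice $v-u=\beta$ and $2u-v=a$, which proves the claim.

**Step 3: reading $b$.** For $\lambda\in\mathbb F_q\setminus\{0\}$, let $D_\lambda$ map $(\beta,c)\mapsto(\lambda\beta,c)$. Our formula is

$$
\prod_{\lambda\ne0}D_\lambda\,S(b,0)\,U\,S(-b,0)\,D_\lambda^{-1}.
$$

It fixes $\beta$ and subtracts $\sum_{\lambda\ne0}g(a,b+\lambda\beta)$ from $c$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. So the formula adds $g(a,b)=\varphi(z)$ to $c$, as required.

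After flattening consecutive products, the formula is a product of sums of products. It has $O(q\cdot2^kkq^2\cdot k)=O(k^22^{4k})\le2^{5k}$ leaves. All factors of the top product are permutation matrices. In each bottom product, $W_C$ is a 0/1 matrix and all other factors are injective partial maps. Hence the formula is simple. ∎

### C.2 Folding the tables into a graph

**Lemma C.2.** *Let $N\le d^{2-\epsilon}$ and $1\le T\le\frac\epsilon{20}\sqrt{\log d}$. A $d$-circuit of depth $O(1)$ maps each $(N,T)$-chasing instance to the adjacency matrix of a directed acyclic graph on $[d]$ in which:*

1. *the number of paths from vertex 1 to vertex 2 is $z_T$;*
2. *there are at most $d^{8T}$ paths between any two vertices.*

*Proof.* Take $k=\lfloor\sqrt{(1-\epsilon/3)\log d}\rfloor$. Then

$$
|\mathcal Z|\ge\frac{2^{2k^2}}{(2k)^k}=d^{2-2\epsilon/3-o(1)}\ge N,\qquad |\Lambda|\le2^{(k+1)^2}=d^{1-\epsilon/3+o(1)}.
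$$

Identify $[N]$ with a subset of $\mathcal Z$, and extend the tables by zero.

**The formula.** By induction on $t<T$, we build formulas for all the shifts $S(\pm z_t^{(i)}e_j)$. For $t=0$ they are constant leaves. For $t\ge1$, apply Lemma C.1 with $\varphi$ equal to plus or minus the $i$-th coordinate of $f_t$. Then replace each leaf that depends on $z_{t-1}$ by a fresh copy of its formula.

A last application, with $\varphi=f_T$, gives a formula for $S(z_Te_{k+1})$. Substitution preserves the value of each replaced leaf, so this formula is simple. It has $3T$ levels of gates and at most $2^{5kT}\le d^{\epsilon/4}$ leaves. Its shape does not depend on the tables.

**The graph.** We turn each subformula into a graph with input and output vertices indexed by $\Lambda$. Its value will count the paths from inputs to outputs.

- A leaf becomes the bipartite graph of its matrix.
- In a product, an identity matching joins the outputs of each factor to the inputs of the next.
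- A sum gets new inputs and outputs, joined by identity matchings to those of every summand.

The graph is acyclic and has at most $4|\Lambda|d^{\epsilon/4}\le d$ vertices. Pad it with isolated vertices. Let vertex 1 be the input indexed by $0$, and let vertex 2 be the output indexed by $e_{k+1}$. This proves (1).

Only the edges of the matrices $W_C$ depend on the tables. Each is determined by one value $g(a,\beta)$. By Lagrange interpolation, this value is a sum modulo $q$ of $|H|\le d$ terms, each depending on one table entry. Lemma A.1(1) gives depth $O(1)$.

**Counting paths.** Fix vertices $u,v$. Each lies in at most $3T+1$ nested subformulas, and no path returns to a subformula after leaving it. Given a path from $u$ to $v$, record the output at which it leaves each subformula containing $u$ but not $v$. Also record the input at which it enters each subformula containing $v$ but not $u$. There are at most $|\Lambda|^{6T+2}\le d^{8T}$ possible records.

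Cut the path at the recorded vertices. Apart from matching edges at its ends, each piece is empty, or crosses one subformula, or crosses a run of consecutive factors. Since the formula is simple, each piece is determined by its endpoints. So the record determines the path, which proves (2). ∎

### C.3 The lower bounds in Theorems 5.1 and 5.2

Let $N$ be the largest multiple of 4 below $d^{2-\epsilon/3}$, and let $s=d^{2-2\epsilon/3}$. Then $s\ge d^{\epsilon/3}mp\ge d$, and $s\le N^\delta$ for a constant $\delta<1$.

For parities, take $T=\lfloor\frac\epsilon{60}\sqrt{\log d}\rfloor$. For the Gaussian tasks, take the smaller of this and $\lfloor(\log_d\kappa)/34\rfloor$. If $T<6$, the claimed bound is a constant and there is nothing to prove.

Apply Lemma C.2 with $\epsilon/3$ to obtain an adjacency matrix $A$, and put $M=I-A$. Since the graph is acyclic, $\det M=1$ and the entries of $M^{-1}=\sum_{\ell\ge0}A^\ell$ count paths. Hence $v=M^{-1}e_2$ satisfies

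$$
v_1=z_T,\qquad \|v\|\le\|M^{-1}\|\le d^{8T+1}.
$$

For a scalar $\tau$, let $J=I+(\tau v-e_1)e_1^\top$. This is the identity with its first column replaced by $\tau v$, so $\det J=\tau z_T$. The product $MJ$ is $M$ with its first column replaced by $\tau e_2$. Thus $MJ$ can be formed without knowing $v$.

For each task we give a random test whose acceptance probabilities for $z_T=1$ and $z_T=0$ are separated by a constant.

**Gaussian examples.** Set $\tau=d^{-8T-2}$ and $B=MJ/(3d)$. For each of the $n+1$ examples, draw an independent $\xi\sim\mathcal N(0,I_d)$, and let

$$x=B\xi,\qquad y=\xi_1 .$$

Suppose $z_T=1$. Then $J^{-1}=I-\tau^{-1}(\tau v-e_1)e_1^\top$. Since $\|\tau v\|\le1/d$, we have $\|J\|\le3$ and $\|J^{-1}\|\le3/\tau$. Also $\|M\|\le d$. Therefore $\|B\|\le1$ and $\|B^{-1}\|\le9d^{16T+4}$. As $T\ge6$, the covariance $\Sigma=BB^\top$ satisfies

$$I/\kappa\preceq d^{-34T}I\preceq\Sigma\preceq I .$$

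Moreover, $y=\langle B^{-\top}e_1,x\rangle$ has variance 1. So the examples form a valid regression instance.

Suppose $z_T=0$. Then $J\xi=(0,\ \xi_2+\tau yv_2,\ \dots,\ \xi_d+\tau yv_d)$. Given $y$, its last $d-1$ coordinates are a standard Gaussian shifted by a vector of norm at most $|y|/d$. Such a shift changes the law by at most $|y|/d$ in total variation. Averaging over $y$, the pair $(x,y)$ is within $1/d$ of a pair with independent components. The context is independent of the query. So $(\hat y,y_{n+1})$ is also within $1/d$ of an independent pair whose second component is standard Gaussian.

**Halfspaces.** Use the labels $\operatorname{sign}(y_i)$, and accept if the prediction is correct. The acceptance probability is at least $1/2+\eta$ when $z_T=1$, and at most $1/2+1/d$ when $z_T=0$.

**Regression.** Let $C=12/\eta$ and $\ell=\min\{(\hat y-y_{n+1})^2,C\}$. If $z_T=1$, then $\mathbb E\ell\le1-\eta$.

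For a standard Gaussian $y$, an interval of given length has the most mass when centered at zero. So for every constant $c$,

$$
\mathbb E\min\{(c-y)^2,C\}=\int_0^C\Pr[(c-y)^2>u]\,du\ \ge\ \mathbb E\min\{y^2,C\}\ \ge\ 1-\frac{\mathbb Ey^4}C=1-\frac\eta4 .
$$

If $z_T=0$, it follows that $\mathbb E\ell\ge1-\eta/4-C/d\ge1-\eta/2$. Accept with probability $1-\ell/C$. The gap is at least $\eta/(2C)$.

**Parities.** Work over $\mathbb F_2$ with $\tau=1$. Draw one uniform $r\in\mathbb F_2^d$. For each example, draw an independent uniform $\xi\in\mathbb F_2^d$, and let

$$x=MJ\xi,\qquad y=\xi_1+\langle r,x\rangle .$$

Accept if the prediction is correct.

If $z_T=1$, then $MJ$ is invertible and the inputs are uniform. The target $(MJ)^{-\top}e_1+r$ is uniform and independent of them. So we accept with probability at least $1/2+\eta$.

If $z_T=0$, then $J\xi=(0,\xi_2+\xi_1v_2,\dots,\xi_d+\xi_1v_d)$ is independent of $\xi_1$. The query's label is then uniform and independent of the transformer's input. So we accept with probability at most $1/2$.

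**Conclusion.** Fix all random choices of a test, including the real-valued ones, and build them into the gates. Each rounded coordinate of each $x_i$ is a function of one row of $A$, which has $d$ bits. Each label is a constant or, for parities, a function of the $d$ bits of $x_i$. The decision depends only on $\hat y$ and the query's label.

By Lemmas C.2 and A.1(2), the test is a random $s$-circuit of depth $O(L)$ on the chasing instance. Lemma A.1(3) makes it deterministic, and Lemma A.2 gives $L=\Omega(\log T)$. Our choices of $T$ give the stated bounds. ∎

### C.4 The upper bounds in Theorems 5.1 and 5.2

By Lemma A.3, it suffices to give a learner that uses $n'$ rounded examples.

**Parities.** Take $n'=2d$. By a union bound over nonzero orthogonal vectors, the inputs fail to span $\mathbb F_2^d$ with probability at most $2^d2^{-2d}$. Otherwise they determine $w$.

For the Gaussian tasks, choose $p=O(\log(\kappa d))$ so that numbers of magnitude at most $d$ are rounded with error at most $\rho=(\kappa d)^{-10}$. All input numbers have magnitude at most $d$, except with probability $e^{-\Omega(d)}$. Note that $\|w\|\le\sqrt\kappa$.

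**Halfspaces.** Rounding changes the standard Gaussian $\langle w,x\rangle$ by at most $\rho\sqrt{\kappa d}=o(1)$. So $w$ has error $o(1)$ on rounded inputs. By the VC bound, empirical risk minimization over halfspaces with $n'=\lceil d\log d\rceil$ has expected error $o(1)+O(\sqrt{d/n'})=o(1)$.

**Regression.** Take $n'=d$. The design matrix is $G\Sigma^{1/2}$, where $G$ is a standard Gaussian $d\times d$ matrix. Let $\Delta_i$ be the distance of row $i$ of $G$ from the span of the other rows. Then $\|G^{-1}\|_F^2=\sum_i\Delta_i^{-2}$, and each $\Delta_i$ is distributed as $|\mathcal N(0,1)|$. Hence $\|G^{-1}\|\le d^3$, except with probability at most $d^{-3/2}$.

Outside these exceptional events, the rounded design matrix has an inverse of norm at most $2d^3\sqrt\kappa$. Solving the rounded system gives $\hat w$ with

$$\|\hat w-w\|\le2d^3\sqrt\kappa\,\big(\rho\sqrt d+\rho d\sqrt\kappa\big)\le4d^4\kappa\rho .$$

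So its prediction on the rounded query has error $o(1)$. Predict zero if the system is singular, and clip the prediction to $[-\log d,\log d]$. Clipping adds $o(1)$ to the risk. By Cauchy–Schwarz, the exceptional events add $O(d^{-3/4}\log^2d)$. The risk is therefore $o(1)$. ∎
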